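\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmptn}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Cube-Root Latency-Reliability Law for Gauss--Markov State Estimation over Amplitude-Limited Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A remote estimator is hurt by short codes, which must signal below capacity, and by long codes, which deliver stale information. This tension has been quantified for particular quantizers and block codes. We find its exact order over all causal schemes in the following setting. The plant is an $n$-dimensional linear system with isotropic Gaussian disturbances. It evolves on a time scale of $n$ channel uses, expands at a rate below capacity, and has no mode that is too strongly damped. The channel is memoryless, has positive capacity, and outputs a bounded signal plus Gaussian noise. Without feedback, the least mean-square error exceeds the sequential rate-distortion bound by a relative amount $\Theta(n^{-1/3})$, and a decoding latency $O(n^{2/3})$ attains this order. If the channel outputs are fed back with latency $T\ge n^{1/2+\gamma}$, for a fixed $\gamma>0$, the excess is $\Theta(\min\{T,n^{2/3}\}/n)$. Shared randomness is allowed throughout. The lower bound assumes no separation of source and channel coding. It rests on a dichotomy: over $\ell$ channel uses without feedback, either order $\sqrt\ell$ nats of capacity go unused, or the posterior law of the state ends order $\ell$ nats away from an isotropic Gaussian.
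\end{abstract}

\section{Introduction}

Vehicle fleets, robot teams and industrial plants have many state variables, all of which must be tracked in real time over a shared noisy link. The designer of such a link has to choose how long to code. Gatsis, Hassani and Pappas~\cite{GHP} posed this choice as a co-design problem. They described a code by its rate, latency and error probability, computed an error bound for a sequential quantizer running over it, and found from finite-blocklength curves~\cite{PPV} that an intermediate code length is best. Their analysis fixes the architecture, and so leaves open the question of limits that motivates it:

\emph{Is the tradeoff between latency and reliability a property of block codes, or must every estimation scheme pay for it, and how much?}

The answer is not evident. A scheme need not have blocks, messages or decoding instants. It may be analog, layered, or designed to degrade gracefully, and for some sources and channels uncoded transmission is exactly optimal~\cite{GRV}.

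We answer the question for $n$-dimensional Gauss--Markov plants that satisfy Assumption~\ref{as:plant} below, observed through a bounded signal in Gaussian noise. Let $D_0$ be the error predicted by channel capacity alone. Let $D(T)$ be the least error of any causal scheme, with shared randomness, when the sensor sees the channel outputs after $T$ steps. For each fixed $\gamma>0$ we prove that
\begin{equation}\label{eq:law}
\frac{D(T)}{D_0}-1=\Theta\!\left(\frac{\min\{T,\,n^{2/3}\}}{n}\right),
\qquad n^{1/2+\gamma}\le T\le\infty .
\end{equation}
Thus the cost without feedback is of order $n^{-1/3}$. Feedback slower than $n^{2/3}$ steps does not change this order, even if it reports the entire channel output. Faster feedback, within the stated range, lowers the cost in proportion to its latency.

One line of earlier work asks when the error can be kept finite. It includes data-rate theorems~\cite{TM,NE}, anytime capacity~\cite{SM}, and error exponents with delay~\cite{Sahai}. A second line bounds the size of the error through sequential rate-distortion theory~\cite{TSM,KH}, which gives the benchmark $D_0$. Long frames of Gauss--Markov sources over packet links are treated in~\cite{KKKH}, and linear codes over Gaussian channels with immediate feedback in~\cite{HSKH}. The benchmark depends on the channel only through its capacity, so it cannot detect a cost of latency.

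In information theory, joint source-channel dispersion is known for block codes under an excess-distortion criterion~\cite{KV}. Expected distortion is harder, because good and bad channel realizations might cancel. Kochman, Ordentlich and Polyanskiy~\cite{KOP} proved an inverse square-root penalty for a binary source over a binary symmetric channel with bandwidth expansion. Theirs is the closest converse that we know. A penalty of that type, applied over the $n$ steps in which our plant evolves, would suggest only $n^{-1/2}$. To reach $n^{-1/3}$ we need a statement that treats unused capacity and not yet usable information on different scales.

Section~\ref{sec:setup} gives the model. Section~\ref{sec:converse} proves the lower bound. It uses the derivatives of mutual information in Gaussian noise~\cite{GSV,PP,RPD} and an auxiliary noisy copy of the source, a device familiar from~\cite{RFZ}. The threshold behavior of good codes~\cite{MGS} is the guiding example. Section~\ref{sec:codes} proves the upper bound. Its ingredients are greedy Gaussian quantization~\cite{VST}, zooming~\cite{BL,NE}, random tree codes~\cite{Forney,LTK}, and variable-length threshold decoding~\cite{PPVf}.

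The contributions, all within the model above, are:
\begin{itemize}
\item a tradeoff that holds for every encoder on a single long window without feedback (Theorem~\ref{thm:window});
\item a lower bound on the steady-state error of every causal scheme (Theorem~\ref{thm:lower});
\item codes that match it up to a constant factor in the range~\eqref{eq:law} (Theorem~\ref{thm:upper}).
\end{itemize}

\section{Problem Setup}\label{sec:setup}

As in~\cite{GHP}, one time step is one channel use. The plant is
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad x_k\in\mathbb{R}^n,
\end{equation}
where $x_0,w_0,w_1,\ldots$ are independent with law $\cN(0,I)$. We use Gaussian disturbances and mean-square error, whereas~\cite{GHP} uses bounded disturbances and mean absolute error. Information is measured in nats. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm.

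\begin{asmptn}\label{as:channel}
Given the channel input $u_k$, a signal $\xi_k\in[-1,1]$ is drawn from a fixed kernel, conditionally independently of the plant and of the past. The output is
\[
y_k=\sqrt{s_0}\,\xi_k+z_k,
\]
where the $z_k$ are independent standard normal noises. The capacity $C$ from $u_k$ to $y_k$ is positive.
\end{asmptn}

The case $\xi_k=u_k$ covers the binary-input Gaussian channel, every finite real constellation, and the peak-limited Gaussian channel. Random kernels allow bounded fading, bounded interference and signal dropouts.

Let $R=\ln\det A$, and let $\sigma_{\min}(A)$ be the least singular value of $A$.

\begin{asmptn}\label{as:plant}
For a constant $a\ge1$ that does not depend on $n$,
\[
\|A-I\|_{\rm op}\le \frac an,\qquad C-R\ge\frac1a,\qquad n\big(1-\sigma_{\min}(A)\big)\le C-R-\frac1a .
\]
\end{asmptn}

The first condition describes a continuous-time plant with bounded dynamics and a fixed number of channel uses per second per state variable. The second puts its expansion rate below capacity. The third excludes modes so strongly damped that they are not worth describing, and only the upper bound uses it. It follows from the second if $\sigma_{\min}(A)\ge1$. The assumption holds for $n$ copies of a scalar plant, $A=e^{R/n}I$, for any fixed $R<C$, whether stable or unstable. Coupled plants are allowed as well.

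A \emph{scheme with feedback latency} $T\in\{1,2,\ldots,\infty\}$ chooses $u_k$ as an arbitrary measurable function of $x_0,\ldots,x_k$, of $y_0,\ldots,y_{k-T}$, and of independent shared randomness $\omega$. The value $T=\infty$ means no feedback. The estimate $\hat x_k$ is a function of $\cF_k=(\omega,y_0,\ldots,y_k)$. Define
\[
D_k=\frac1n\E|x_k-\hat x_k|^2,\qquad
D(T)=\inf\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^{K}D_k,\qquad
D_0=\frac{n}{2(C-R)},
\]
where the infimum is over schemes. The symbol $D_k$ is used only for $k\ge1$. Throughout, $n$ is sufficiently large. The constants in $O(\cdot)$, and positive constants denoted by $c$, depend only on the channel, on $a$, and on $\gamma$ where it appears.

\subsection{The capacity benchmark}

For lower bounds we may take $\hat x_k=\E[x_k|\cF_k]$. Let
$P_k=(2\pi e)^{-1}\exp(2h(x_k|\cF_k)/n)$
be the conditional entropy power, so that $P_k\le D_k$. For a window of length $\ell\le T$ define
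\begin{equation}\label{eq:LN}
L_k=\ell C-I(x_{k+\ell};y_{k+1},\ldots,y_{k+\ell}\,|\,\cF_k),\qquad
N_k=\frac n2\ln\frac{D_k}{P_k}.
\end{equation}
Both are nonnegative. We call $L_k$ the \emph{back-off}: it is the capacity left unused in the window. We call $N_k$ the \emph{backlog}. It equals the expected divergence of the posterior of $x_k$ from $\cN(\hat x_k,D_kI)$, and it counts information that has lowered the entropy but not yet the error. The received part of a long codeword is an example.

The conditional entropy power inequality, applied once for each disturbance in the window, gives
\begin{equation}\label{eq:epi}
P_{k+\ell}\ge e^{2(L_k-\ell C)/n}\Big(e^{2R\ell/n}P_k+\sum_{i=0}^{\ell-1}e^{2Ri/n}\Big).
\end{equation}
Taking $\ell=1$ and iterating recovers the sequential rate-distortion bound~\cite{TSM,KH}:
\begin{equation}\label{eq:bench}
\liminf_{k\to\infty}P_k\ge\frac1{e^{2C/n}-e^{2R/n}}\ge D_0\big(1-O(1/n)\big).
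\end{equation}

\section{Latency-Reliability Tradeoffs for Arbitrary Codes}\label{sec:converse}

We show that back-off and backlog cannot both be small. The underlying reason is that a bounded signal cannot be perfectly correlated with a Gaussian variable. We first put this fact in a form that tolerates a non-Gaussian state and strongly correlated signals.

\subsection{A covariance inequality}

\begin{lem}\label{lem:cov}
For each $\beta\in(0,1]$ there are $\kappa\in(0,1/2]$ and $K\ge3$ with the following property. Let $X\in\mathbb{R}^n$ be centered, with divergence $N<\infty$ from $\cN(0,I)$, and let $\zeta\in[-1,1]^\ell$ be jointly distributed with $X$. Put $\Gamma=\Cov(X)$, $\Sigma=\Cov(\zeta)$ and $B=\Cov(X,\zeta)$, and let $\Sigma^{\rm off}$ be $\Sigma$ with its diagonal set to zero. Then
\begin{equation}\label{eq:cov}
\|B\|^2\le\tfrac12\|\Sigma^{\rm off}\|^2+\tfrac12\|\Gamma-I\|^2+(1-\kappa)\tr\Sigma+\kappa\beta\ell+KN .
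\end{equation}
\end{lem}

\begin{proof}
With $g$ standard normal, set
\[
\kappa=\min\Big\{\tfrac12,\ \E\big(\sqrt{\beta/2}\,|g|-2\big)_+^2\Big\},\qquad \bar\mu=\frac{10}{\kappa\beta},\qquad K=12\bar\mu^2 .
\]
By Talagrand's transportation inequality~\cite{Tal}, we can extend the probability space to carry $X^\circ\sim\cN(0,I)$ with $\E|X-X^\circ|^2\le2N$.

Let $b_j=|\Cov(X^\circ,\zeta_j)|$. Then $b_j=\Cov(g,\zeta_j)$ for a one-dimensional projection $g$ of $X^\circ$, and
\[
\Var\zeta_j-b_j^2=\E(\zeta_j-\E\zeta_j-b_jg)^2\ge\E(b_j|g|-2)_+^2 .
\]
If $b_j^2\ge\beta/2$, this gives $b_j^2\le\Var\zeta_j-\kappa\le(1-\kappa)\Var\zeta_j$. Otherwise $b_j^2\le\min\{\Var\zeta_j,\beta/2\}$. Summing over $j$,
\begin{equation}\label{eq:gausspart}
\|\Cov(X^\circ,\zeta)\|^2\le(1-\kappa)\tr\Sigma+\kappa\beta\ell/2\le\ell .
\end{equation}

Let $\Pi$ be the spectral projection of $\Sigma$ onto its eigenvalues above $\bar\mu$. Its rank $r$ is at most $\ell/\bar\mu$. The covariance of $(I-\Pi)\zeta$ is at most $\bar\mu I$, so
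$\|\Cov(X-X^\circ,(I-\Pi)\zeta)\|^2\le2\bar\mu N$.
The triangle inequality and $(x+y)^2\le(1+1/\bar\mu)x^2+(1+\bar\mu)y^2$ give
\begin{equation}\label{eq:low}
\|B(I-\Pi)\|^2\le\|\Cov(X^\circ,\zeta)\|^2+\ell/\bar\mu+4\bar\mu^2N .
\end{equation}

Let $\lambda_i,\mu_i,o_i$ be the eigenvalues of $\Gamma,\Sigma,\Sigma^{\rm off}$ in decreasing order. Since $B=\Gamma^{1/2}W\Sigma^{1/2}$ for a contraction $W$, von Neumann's trace inequality gives $\|B\Pi\|^2\le\sum_i\lambda_i\mu_i$. This sum and those below run over $i\le\min\{r,n\}$. The diagonal entries of $\Sigma$ are at most one, so $\mu_i\le1+o_i$ and
\[
\lambda_i\mu_i\le\lambda_i+\tfrac12(o_i^2+\lambda_i^2)\le\tfrac12o_i^2+\tfrac12(\lambda_i-1)^2+2\lambda_i .
\]
Projecting $X=X^\circ+(X-X^\circ)$ onto the leading eigenvectors of $\Gamma$ shows that $\sum_i\lambda_i\le2r+4N$. Hence
\begin{equation}\label{eq:high}
\|B\Pi\|^2\le\tfrac12\|\Sigma^{\rm off}\|^2+\tfrac12\|\Gamma-I\|^2+4\ell/\bar\mu+8N .
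\end{equation}
Add \eqref{eq:low} and \eqref{eq:high}, and use \eqref{eq:gausspart} and $5/\bar\mu=\kappa\beta/2$.
\end{proof}

\subsection{The tradeoff in a single window}

\begin{thm}[Back-off or Backlog]\label{thm:window}
Let Assumption~\ref{as:channel} hold. There are $\eta>0$ and $\ell_0$, depending only on the channel, such that the following holds for every $\ell\ge\ell_0$ and every dimension $n\ge1$. Let a vector $X\in\mathbb{R}^n$, inputs $U=(U_1,\ldots,U_\ell)$ and side information $S$ have any joint law for which $X$ has finite moments of all orders and $h(X|S)$ is finite. Let $Y$ be the output when $U$ is sent without feedback. Define
\[
L=\ell C-I(X;Y|S),\qquad N=\E\,D_{\rm KL}\big(P_{X|Y,S}\,\big\|\,\cN(\E[X|Y,S],I)\big).
\]
Then
\begin{equation}\label{eq:window}
\frac{L}{\sqrt\ell}+\frac N\ell\ge\eta .
\end{equation}
\end{thm}

\begin{proof}
We may assume $L\le\ell C/2$, by taking $\eta\le C/2$. The idea is to lower the signal-to-noise ratio of the channel while revealing a noisy copy of $X$ at the same speed. Along this path the first two terms on the right of \eqref{eq:cov} cancel.

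\emph{Step 1: two potentials.}
Let $\Xi\in[-1,1]^\ell$ be the signal vector. For $s>0$ and $\tau\ge0$ put $t=e^\tau-1$ and
\[
Y_s=\sqrt s\,\Xi+Z,\qquad V_t=\sqrt t\,X+Z',\qquad \cG=(S,Y_s,V_t),
\]
where $Z,Z'$ are independent standard Gaussian noises. Let $\Sigma_\Xi,\Sigma_X,\Sigma_{X\Xi}$ be the covariance and cross-covariance matrices conditional on $\cG$, and let $\Phi=I(X,\Xi;Y_s,V_t|S)$. We use the following identities for Gaussian observations~\cite{GSV,PP,RPD}, averaged over $S$:
\begin{gather}
\partial_s\Phi=\tfrac12\E\tr\Sigma_\Xi,\qquad \partial_t\Phi=\tfrac12\E\tr\Sigma_X,\notag\\
\partial_s^2\Phi=-\tfrac12\E\|\Sigma_\Xi\|^2,\qquad
\partial_s\partial_t\Phi=-\tfrac12\E\|\Sigma_{X\Xi}\|^2,\qquad
\partial_t^2\Phi=-\tfrac12\E\|\Sigma_X\|^2 .\label{eq:immse}
\end{gather}
The moment assumption bounds these derivatives, and $\Phi$ and its first derivatives are continuous up to $t=0$.

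Let $J$ be an independent uniform index in $\{1,\ldots,\ell\}$, and write $(\bar U,\bar\Xi,\bar Y)=(U_J,\Xi_J,Y_{s,J})$. Set
\[
v(s)=\E\Var(\bar\Xi|\bar Y)-\E\Var(\bar\Xi|\bar U,\bar Y).
\]
Then $0\le v\le1$, and $|v'|\le1$ by the scalar case of \eqref{eq:immse}. Let $N(s,\tau)$ be the expected divergence from $\cN(0,I)$ of the conditional law of $e^{\tau/2}(X-\E[X|\cG])$ given $\cG$. Our potentials are
\[
F(s,\tau)=\frac\ell2\,\E\big[\Var(\bar\Xi|\bar Y)-\Var(\bar\Xi|J,\cG)\big],\qquad
G(s,\tau)=N(s,\tau)+I(U;Y_s|X,S).
\]
Both are nonnegative. The first measures how much the other observations help in estimating one signal letter.

By the chain rule,
$\Phi=I(X;Y_s,V_t|S)+I(U;Y_s|X,S)+\ell I(\bar\Xi;\bar Y|\bar U)$.
Also
$N(s,\tau)=-h(X|\cG)+\frac n2\ln(2\pi)-\frac{n\tau}2+e^\tau\partial_t\Phi$.
Therefore
\[
F=\frac\ell2\E\Var(\bar\Xi|\bar Y)-\partial_s\Phi,\qquad
G=\Phi-\ell I(\bar\Xi;\bar Y|\bar U)+e^\tau\partial_t\Phi-\frac{n\tau}2+\text{const}.
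\]
Put $\Gamma=e^\tau\Sigma_X$ and $B=e^{\tau/2}\Sigma_{X\Xi}$. Since $\partial_\tau=e^\tau\partial_t$, the identities \eqref{eq:immse} give
\begin{equation}\label{eq:derivs}
\partial_\tau F=\tfrac12\E\|B\|^2,\qquad
\partial_\tau G=-\tfrac12\E\|\Gamma-I\|^2,\qquad
\partial_sG=\tfrac12\ell v-F-\tfrac12\E\|B\|^2 .
\end{equation}
For the remaining derivative, write $v_1=\Var(\bar\Xi|\bar Y)$, $v_2=\Var(\bar\Xi|J,\cG)$ and $\bar v_2=\E[v_2|\bar Y]$. Then $0\le\bar v_2\le v_1\le1$, and so
$\E[v_1^2-v_2^2]\le\E[v_1^2-\bar v_2^2]\le2\E[v_1-v_2]$.
Separating the diagonal of $\Sigma_\Xi$ yields
\begin{equation}\label{eq:Fs}
\partial_sF=\tfrac12\E\|\Sigma_\Xi^{\rm off}\|^2-\tfrac\ell2\E[v_1^2-v_2^2]\ge\tfrac12\E\|\Sigma_\Xi^{\rm off}\|^2-2F .
\end{equation}

\emph{Step 2: the potentials cannot both be small.}
Write $v_*=v(s_0)$. At $s=s_0$ we have
$\ell I(\bar U;\bar Y)\ge I(U;Y|S)\ge I(X;Y|S)\ge\ell C/2$.
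The density $q$ of $\bar Y$ is a standard Gaussian convolved with a law on $[-\sqrt{s_0},\sqrt{s_0}]$. Every such density satisfies a logarithmic Sobolev inequality with a constant depending only on $s_0$~\cite{BGMZ}. That is, divergence from $q$ is at most a constant times Fisher information relative to $q$. Apply this to the law of $\bar Y$ given $\bar U$. The average divergence is $I(\bar U;\bar Y)$ and the average relative Fisher information is $s_0v_*$. Hence $v_*\ge v_0$ for a constant $v_0\in(0,1]$ of the channel. Take $\kappa,K$ from Lemma~\ref{lem:cov} with $\beta=v_0/2$.

Let $\zeta_j=\E[\Xi_j|U_j,Y_{s,j}]$. Given $(X,U,\cG)$, the $\Xi_j$ are independent with means $\zeta_j$. Consequently, conditional on $\cG$, the vectors $\zeta$ and $\Xi$ have the same cross-covariance with $X$ and the same off-diagonal covariances. Moreover $\E\tr\Cov(\zeta|\cG)=\ell v-2F\le\ell v$. Applying Lemma~\ref{lem:cov} conditionally on $\cG$ and averaging gives
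\begin{equation}\label{eq:applied}
\E\Big[\|B\|^2-\tfrac12\|\Sigma_\Xi^{\rm off}\|^2-\tfrac12\|\Gamma-I\|^2\Big]\le(1-\kappa)\ell v+\tfrac12\kappa v_0\ell+KG .
\end{equation}

Let $0<\tau_0<\min\{s_0,v_0\}$ and define $f(\tau)=(F+G)(s_0-\tau,\tau)/\ell$ on $[0,\tau_0]$. By \eqref{eq:derivs} and \eqref{eq:Fs}, the quantity $\ell f'$ is at most the left side of \eqref{eq:applied} plus $3F-\ell v/2$. Thus
\[
f'\le(\tfrac12-\kappa)v+\tfrac12\kappa v_0+Kf\le\tfrac12(v_*+\tau_0-\kappa v_0)+Kf .
\]
By Gronwall's inequality,
\begin{equation}\label{eq:up}
\int_0^{\tau_0}f\le e^{K\tau_0}\Big(\tau_0f(0)+\frac{\tau_0^2}4(v_*+\tau_0-\kappa v_0)\Big).
\end{equation}

On the other hand, \eqref{eq:derivs} contains the exact identity
\[
\partial_\tau(e^\tau F)+\partial_s(e^\tau G)=\tfrac12e^\tau\ell v(s).
\]
Integrate it over the triangle $s_0-\tau_0\le s\le s_0$, $0\le\tau\le s_0-s$. The left side becomes
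\[
\ell\int_0^{\tau_0}e^\tau f(\tau)\,d\tau-\int_{s_0-\tau_0}^{s_0}F(s,0)\,ds-\int_0^{\tau_0}e^\tau G(s_0-\tau_0,\tau)\,d\tau .
\]
Since $F,G\ge0$ and $v\ge v_*-\tau_0$ on the triangle,
\begin{equation}\label{eq:down}
e^{\tau_0}\int_0^{\tau_0}f\ge\frac{\tau_0^2}4(v_*-\tau_0).
\end{equation}
Comparing \eqref{eq:up} and \eqref{eq:down}, and using $v_*\le1$,
\[
\frac{4f(0)}{\tau_0}\ge e^{-(K+1)\tau_0}(v_*-\tau_0)-v_*-\tau_0+\kappa v_0\ge\kappa v_0-(K+3)\tau_0 .
\]
Fix $\tau_0$ so small that $(K+3)\tau_0\le\kappa v_0/2$. We obtain
\begin{equation}\label{eq:gap}
F(s_0,0)+G(s_0,0)\ge\eta_0\ell,\qquad \eta_0=\kappa v_0\tau_0/8 .
\end{equation}

\emph{Step 3: a small back-off makes $F$ small.}
From now on $(s,\tau)=(s_0,0)$. Since $I(X,U;Y|S)\le\ell C$, we have $G\le N+L$. Let
\[
\psi=\ln p(Y|S)-\sum_j\ln q(Y_j),
\]
where $p(\cdot|S)$ is the conditional density of $Y$. Then $\E\psi=\ell I(\bar U;\bar Y)-I(U;Y|S)\le L$. Also $\E e^{-\psi}=1$, which gives $\E\psi_-\le1/e$ and hence $\E|\psi|\le L+1$. The gradient of $\psi$ in $Y$ has entries
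\[
\partial_j\psi=\sqrt{s_0}\,\big(\E[\Xi_j|Y,S]-\E[\bar\Xi|\bar Y=Y_j]\big),
\]
so $\E|\nabla\psi|^2=2s_0F$. The variable $\partial_J\psi$ is orthogonal to every square-integrable function of $\bar Y$. With $\chi=\ell-|Z|^2$, Gaussian integration by parts therefore gives
\[
\E[\psi\chi]=-\E\langle Z,\nabla\psi\rangle=\ell\,\E\big[(\sqrt{s_0}\,\bar\Xi-\bar Y)\,\partial_J\psi\big]=2s_0F .
\]

For $\theta>0$, let $\chi_1$ be $\chi\mathbf{1}\{|\chi|\le\theta\sqrt\ell\}$ minus its mean, and let $\chi_2=\chi-\chi_1$. Then $|\chi_1|\le2\theta\sqrt\ell$ and $\E\chi_2=0$. Since $\E\chi^4=12\ell(\ell+4)\le60\ell^2$, we also have $\E\chi_2^2\le60\ell/\theta^2$. The Gaussian Poincar\'e inequality gives $\E\Var(\psi|\Xi,S)\le2s_0F$. As $\chi_2$ is independent of $(\Xi,S)$,
\[
\E[\psi\chi_2]\le\sqrt{2s_0F}\,\sqrt{60\ell}/\theta\le s_0F+30\ell/\theta^2 .
\]
It follows that $s_0F\le2\theta\sqrt\ell\,(L+1)+30\ell/\theta^2$. Substituting in \eqref{eq:gap},
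\[
\eta_0\le\frac{N+L}\ell+\frac{2\theta(L+1)}{s_0\sqrt\ell}+\frac{30}{s_0\theta^2}.
\]
Choose $\theta$ and then $\ell_0$ so that $30/(s_0\theta^2)$ and $2\theta/(s_0\sqrt{\ell_0})$ are each at most $\eta_0/4$. This proves \eqref{eq:window}.
\end{proof}

A block code illustrates both terms of \eqref{eq:window}. If it ends with the window, it needs a margin of order $\sqrt\ell$ to be decoded. If it runs far beyond the window, the information received so far is not yet usable. The theorem says that, up to a constant, no encoder does better than these two options.

\subsection{A lower bound in steady state}

\begin{thm}[Performance of Any Scheme]\label{thm:lower}
Let Assumptions~\ref{as:channel} and~\ref{as:plant} hold. There are $c_1>0$ and $T_0$, depending only on the channel and $a$, such that for all sufficiently large $n$ and all $T_0\le T\le\infty$,
\[
D(T)\ge D_0\Big(1+c_1\frac{\min\{T,n^{2/3}\}}n\Big).
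\]
\end{thm}

\begin{proof}
Suppose a scheme has long-run average error at most $D_0(1+\varepsilon)$, where $0\le\varepsilon\le1$. Let $\ell_0\le\ell\le\min\{T,n^{2/3}\}$. The inputs $u_{k+1},\ldots,u_{k+\ell}$ do not depend on the outputs of their own window. So Theorem~\ref{thm:window} applies with $S=\cF_k$ and $X=x_{k+\ell}/\sqrt{D_{k+\ell}}$. In the notation \eqref{eq:LN}, it states that
\begin{equation}\label{eq:each}
L_k/\sqrt\ell+N_{k+\ell}/\ell\ge\eta\qquad\text{for every }k .
\end{equation}

For large $k$, the bound \eqref{eq:bench} gives $D_k\ge P_k\ge D_0(1-O(1/n))$, and hence
\begin{equation}\label{eq:Nk}
N_k\le\frac n2\Big(\frac{D_k}{D_0}-1\Big)+O(1).
\end{equation}
Next take logarithms in \eqref{eq:epi}. Using $P_k\le D_k$, $D_k\ge cn$ and $\ln(1+x)\ge x-x^2/2$, we find
\[
L_k\le\ell(C-R)-\frac{n\ell}{2D_k}+O\Big(\frac{\ell^2}n\Big)+\frac n2\ln\frac{P_{k+\ell}}{P_k}.
\]
The first two terms sum to $\ell(C-R)(1-D_0/D_k)\le\ell(C-R)(D_k/D_0-1)$. The last term telescopes. Its time average tends to zero, because $P_k$ is bounded below and $P_k\le D_k$ grows at most linearly in $k$. Thus the long-run average of $L_k$ is $O(\varepsilon\ell+\ell^2/n)$. Averaging \eqref{eq:each} and using \eqref{eq:Nk},
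\[
\eta\le O\Big(\varepsilon\sqrt\ell+\frac{\ell^{3/2}}n+\frac{\varepsilon n}\ell+\frac1\ell\Big).
\]
Take $\ell=\min\{T,\lfloor\theta n^{2/3}\rfloor\}$. For a small constant $\theta$ and a large constant $T_0$, the second and fourth terms together contribute at most $\eta/2$. Since $\sqrt\ell\le n/\ell$, we conclude that $\varepsilon\ge c\ell/n$.
\end{proof}

\begin{rem}\label{rem:backlog}
The proof also shows that a good scheme has to be slow. Suppose $T=\infty$ and $\varepsilon\le K'n^{-1/3}$ for a fixed $K'$. Take $\theta$ small in terms of $K'$. Then the average of $L_k/\sqrt\ell$ is at most $\eta/2$, so by \eqref{eq:each} the average backlog is at least $\eta\ell/2$. Together with \eqref{eq:Nk}, this shows that every such scheme carries an average backlog of order $n^{2/3}$ nats.
\end{rem}

\section{Code Design for Optimal Estimation Performance}\label{sec:codes}

We now match Theorem~\ref{thm:lower}. The sensor produces one message every $m$ steps, from an alphabet of size at most $e^b$, where
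\[
b=m(C-\delta),\qquad \sqrt n\le m=O(n^{2/3}),\qquad 0<\delta=O(n^{-1/3}).
\]
Write $\alpha=m/n$ and $\bar A=A^m$. Let $M^i=(M_1,\ldots,M_i)$ denote the first $i$ messages.

\subsection{Quantization scheme}

\begin{lem}\label{lem:quant}
There is a quantizer, using shared randomness, in which $M_i$ is available at time $im$ and $M^i$ determines a prediction $\bar x_i$ and a scale $r_i$. With $e_i=x_{im}-\bar x_i$, it satisfies
\[
\limsup_{i\to\infty}\E|e_i|^2\le nD_0\Big(1+O\Big(\delta+\alpha+\frac{\ln n}m\Big)\Big),\qquad
\sup_i\E\big[|e_i|^2+r_i^2\big]=O(n^2).
\]
For every message sequence, true or not, $|\bar x_{i+1}-\bar A\bar x_i|\le2nr_i$ and $r_{i+1}\le e^{O(\alpha)}r_i$.
\end{lem}

\begin{proof}
For a large constant $K_1$, put
\[
\delta_1=\delta+K_1\Big(\alpha+\frac{\ln n}m\Big),\qquad \rho=1-2\alpha(C-R-\delta_1),\qquad \Lambda=I-\rho(\bar A\bar A^\top)^{-1}.
\]
Assumption~\ref{as:plant} gives $1-\rho\ge\alpha/a$ and $\sigma_{\min}(\bar A)^2\ge1-2m(1-\sigma_{\min}(A))\ge\rho$. Thus $\Lambda\succeq0$, and $\|\Lambda\|_{\rm op}=O(\alpha)$. By the arithmetic-geometric mean inequality,
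\[
\tr\Lambda\le n(1-\rho e^{-2R\alpha})=2m(C-\delta_1)+O(m\alpha).
\]

\emph{Dictionary.}
Draw $n_g=\lfloor e^b/(2n^4+2)\rfloor$ independent vectors $g_j\sim\cN(0,\Lambda)$. The maximum of $n_g$ independent standard normal variables has variance at most one, and its mean $\mu$ satisfies $2\ln n_g-O(\ln\ln n_g)\le\mu^2\le2\ln n_g$. So $\mu^2=2b-O(\ln n)$, and for $K_1$ large,
\begin{equation}\label{eq:mu}
\tr\Lambda+\|\Lambda\|_{\rm op}(\mu^2+1)\le\mu^2 .
\end{equation}
The dictionary $\mathcal C$ consists of the vectors $\tilde\sigma g_j/\mu$ with $\tilde\sigma\in\{0,n^{-4},2n^{-4},\ldots,1\}$. Any vector of norm above two is replaced by zero.

Fix $x$ with $|x|\le1$, and let $\sigma^2=x^\top\Lambda x$. Let $g$ be the vector $g_j$ that maximizes $\langle x,g_j\rangle$, with ties broken by index. Then $\E\langle x,g\rangle=\sigma\mu$. Writing $g_j$ as $\Lambda^{1/2}$ times a standard Gaussian vector, the selection affects only the component of that vector along $\Lambda^{1/2}x$. Hence $\E|g|^2\le\mu^2$ by \eqref{eq:mu}, and
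$\E|x-\tilde\sigma g/\mu|^2\le|x|^2-\sigma^2+(\sigma-\tilde\sigma)^2$.
Replacing a vector of norm above two by zero only helps. Therefore
\begin{equation}\label{eq:dict}
\E\min_{x'\in\mathcal C}|x-x'|^2\le x^\top(I-\Lambda)x+n^{-8}.
\end{equation}

\emph{Recursion.}
Start from $\bar x_0=0$ and $r_0=n$. At time $im$, draw a fresh dictionary $\mathcal C_i$ and let $c_i$ be the point of $nr_i\mathcal C_i$ nearest to $\bar Ae_i$. With $\lambda=e^{(2a+1)\alpha}$, set
\[
\bar x_{i+1}=\bar A\bar x_i+c_i,\qquad
r_{i+1}=\begin{cases}\lambda r_i&\text{if }|e_i|>r_i,\\ \max\{n,r_i/\lambda\}&\text{otherwise.}\end{cases}
\]
The message $M_{i+1}$ specifies $c_i$ and which case occurred, so it takes at most $e^b$ values. We have $e_{i+1}=\bar Ae_i-c_i+\tilde w_i$, where $\tilde w_i$ is an independent centered Gaussian vector with $W:=\E|\tilde w_i|^2=\alpha n^2(1+O(\alpha))$. Since $0\in\mathcal C_i$, we always have $|\bar Ae_i-c_i|\le|\bar Ae_i|\le e^{a\alpha}|e_i|$.

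Let $p_i=\E|e_i|^2$ and $q_i=\E[r_i^2+|e_i|^4/r_i^2]$. If $|\bar Ae_i|\le nr_i$, then \eqref{eq:dict} bounds the conditional mean of $|\bar Ae_i-c_i|^2$ by $\rho|e_i|^2+n^{-6}r_i^2$. Otherwise this quantity is at most $\rho|e_i|^2+O(\alpha)|e_i|^2$, and $|e_i|^2=O(n^{-2}|e_i|^4/r_i^2)$. So
\begin{equation}\label{eq:p}
p_{i+1}\le\rho p_i+W+O(\alpha n^{-2})q_i .
\end{equation}
The conditional mean of $|e_{i+1}|^4$ is at most $e^{4a\alpha}|e_i|^4+O(W|e_i|^2+W^2)$. In both cases of the scale update,
\[
r_{i+1}^2+\frac{e^{4a\alpha}|e_i|^4}{r_{i+1}^2}\le(1-\alpha)\Big(r_i^2+\frac{|e_i|^4}{r_i^2}\Big)+O(\alpha)\big(|e_i|^2+n^2\big).
\]
Indeed, if $|e_i|>r_i$, the second term contracts and $r_i^2\le|e_i|^2$. If $|e_i|\le r_i$, the first term contracts or equals $n^2$, and $|e_i|^4/r_i^2\le|e_i|^2$. Since $r_{i+1}\ge n$, it follows that
\begin{equation}\label{eq:q}
q_{i+1}\le(1-\alpha)q_i+O(\alpha)(p_i+n^2).
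\end{equation}
By \eqref{eq:p} and \eqref{eq:q}, the sequence $p_i+q_i/n$ contracts by a factor $1-c\alpha$, up to an additive term $O(\alpha n^2)$. Thus $p_i=O(n^2)$, and then $q_i=O(n^2)$ by \eqref{eq:q}. Finally, \eqref{eq:p} gives
$\limsup_ip_i\le(W+O(\alpha))/(1-\rho)=nD_0(1+O(\delta_1))$.
\end{proof}

\subsection{From decoding latency to estimation error}

At each time $k$ our receivers \emph{accept} certain message sequences of length at most $k/m$, always including the empty one. The estimator takes a longest accepted sequence, of length $i$ say, and outputs $A^{k-im}\bar x_i$ computed from it. This sequence may be wrong, and we do not assume that errors are detected. Let $i^*$ be the length of the longest accepted true prefix.

\begin{lem}\label{lem:link}
Let $m\le d=O(n^{2/3})$. Suppose that the following hold at every time $k$, conditionally on the plant trajectory and the dictionaries.
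\begin{enumerate}
\item[(a)] The law of $i^*$ does not depend on the conditioning, and $\Prb(k-i^*m\ge t)=O(e^{-t/d})$ for $t\ge0$.
\item[(b)] For $j<i$, the probability that some accepted sequence of length $i$ first differs from the true messages at position $j+1$ is at most $e^{-(i-j)\ln^2n}$.
\end{enumerate}
Then $\limsup_kD_k\le D_0\big(1+O(\delta+d/n+(\ln n)/m)\big)$.
\end{lem}

\begin{proof}
A true prefix of length $i$ and age $t=k-im$ gives mean-square error at most $e^{2at/n}(\E|e_i|^2+tn)$. Average this over $i=i^*$ using (a), $d=o(n)$ and Lemma~\ref{lem:quant}. As $k\to\infty$, the result is at most $n$ times the claimed bound.

Now suppose the chosen sequence has length $i$ and first errs at position $j+1$. Put $t=k-jm$. By the last statement of Lemma~\ref{lem:quant}, the error has norm at most
\[
|x_k-A^t\bar x_j|+2ntr_je^{O(t/n)},
\]
where $\bar x_j,r_j$ are the true values. This bound depends only on the trajectory and the dictionaries, and its second moment is at most $n^{O(1)}e^{O(t/n)}$. The event requires $i^*\le i$. Taking the geometric mean of (a) and (b), its conditional probability is
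\[
O\Big(\exp\Big(-\frac{k-im}{2d}-\frac{(i-j)\ln^2n}2\Big)\Big).
\]
Since $t=(k-im)+(i-j)m$, the total contribution of all $j<i$ is at most $n^{O(1)}e^{-(\ln^2n)/2}$, which is negligible.
\end{proof}

\subsection{Transmission with and without feedback}

\begin{thm}[Attainable Performance]\label{thm:upper}
Let Assumptions~\ref{as:channel} and~\ref{as:plant} hold, and fix $\gamma>0$. There is $c_2$, depending only on the channel, $a$ and $\gamma$, such that for all sufficiently large $n$ and all $n^{1/2+\gamma}\le T\le\infty$,
\[
D(T)\le D_0\Big(1+c_2\frac{\min\{T,n^{2/3}\}}n\Big).
\]
\end{thm}

\begin{proof}
We may assume $\gamma<1/6$. We may also assume that an input law $P^*$ attains $C$. Otherwise use a law within $1/n$ of capacity, which changes $D_0$ by a factor $1+O(1/n)$ and preserves Assumption~\ref{as:plant} with $2a$ in place of $a$.

Let $\imath(u;y)$ be the information density under $P^*$. It has mean $C$, and it is sub-Gaussian because $|\imath(u;y)|\le2\sqrt{s_0}|y|+s_0$. For fixed $y$ and $U\sim P^*$ we have $\E e^{\imath(U;y)}=1$. The shared codebook contains an independent letter $U(k,\tilde M)\sim P^*$ for each time $k$ and each finite message sequence $\tilde M$. We condition on the trajectory and the dictionaries, and hence on the true messages.

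\underline{Case I: $T\ge n^{2/3}$.}
We use no feedback. Take $m=\lceil\sqrt n\rceil$ and $\delta=n^{-1/3}$. In frame $i$, that is, at times $im\le k<(i+1)m$, send $U(k,M^i)$. The \emph{score} of a candidate $\tilde M$ in frame $l$ is the sum of $\imath(U(k,\tilde M^l);y_k)$ over that frame. Once frame $i$ is complete, accept a candidate of length $i$ if, for every $0\le j<i$, its scores in frames $j+1,\ldots,i$ total at least $(i-j)m(C-\delta/2)$.

If a candidate first errs at position $j+1$, its letters in those frames are independent of the outputs. By Markov's inequality it passes with probability at most $e^{-(i-j)m(C-\delta/2)}$. There are at most $e^{(i-j)b}$ such candidates, and $m\delta/2\ge\ln^2n$. This proves (b).

Let $W_i$ be the total score of the true messages in frames $1,\ldots,i$, minus $im(C-\delta/2)$. This is a random walk whose law does not depend on the messages. If $i_0$ is the last complete frame, then $i^*$ is the last maximizer of $W_0,\ldots,W_{i_0}$. Thus $i^*\le i_0-l$ implies $W_{i_0}-W_{i_0-l'}\le0$ for some $l'\ge l$. The increments have mean $m\delta/2$ and sub-Gaussian variance parameter $O(m)$. By the exponential maximal inequality, this event has probability at most $e^{-clm\delta^2}$. So (a) holds with $d=O(\delta^{-2})=O(n^{2/3})$, and Lemma~\ref{lem:link} gives excess $O(n^{-1/3})$.

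\underline{Case II: $n^{1/2+\gamma}\le T<n^{2/3}$.}
Take $m=2\nu_0T$, for an integer $\nu_0=\nu_0(\gamma)$ fixed below. Put $\delta=m/n$ and $H=b+\ln^2n$. Note that $m\delta\ge n^{2\gamma}$.

\emph{Rounds.}
Message $i$ is sent in rounds, using the letter $U(k,M^i)$ at each time $k$ assigned to it. Its \emph{deficit} $\Delta$ is $H$ minus the sum of its information densities so far. After each round the message waits $T$ steps, so that the sensor learns $\Delta$. It is finished if $\Delta\le0$. Otherwise, starting from $\Delta=H$, the next round has length
\[
\lfloor(\Delta-\Delta^{2/3})/C\rfloor\quad\text{if }\Delta>n^\gamma,\qquad\qquad
\lceil2n^\gamma/C\rceil\quad\text{if }\Delta\le n^\gamma .
\]
There is one exception. Call a round of length $l$ \emph{regular} if its information densities sum to within $\sqrt l\ln n$ of $lC$. After an irregular round, all further rounds of that message have length $m$.

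A regular round of the first type leaves a deficit in $(0,\Delta^{3/4}]$. One of the second type leaves a deficit in $[-3n^\gamma,0]$. As $H\le n$, a message whose rounds are all regular finishes within a number $\nu_0$ of rounds that depends only on $\gamma$. Some round is irregular with probability at most $e^{-c\ln^2n}$.

Let $Q$ be the total number of letters of a message and $\nu$ its number of rounds. No round is longer than $m$, and $\nu\le\nu_0+Q/m$. If $Q>(l+1)m$, the running sum is below $H\le mC$ after some number of letters that is at least $lm$. Hence $\Prb(Q>(l+1)m)\le e^{-clm}$ for $l\ge2$. By Wald's identity, with the Cauchy--Schwarz inequality on the irregular event,
\begin{equation}\label{eq:wald}
C\,\E Q\le H+3n^\gamma+o(1)\le mC-m\delta/2 .
\end{equation}
When all rounds are regular, $|Q-m|=O(m\delta+\sqrt m\ln n)$.

\emph{Schedule.}
The first round has a fixed length $l_1\in[m/2,m]$. \emph{Job} $i$ consists of the first round of message $i$ together with all waiting periods and later rounds of message $i-1$. The waiting periods are filled with first-round letters of message $i$ while these last, and with a dummy letter afterwards. Any remaining first-round letters are sent once message $i-1$ is finished. Job $i$ starts at time $im$ or at the end of job $i-1$, whichever is later.

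Each step is assigned on the basis of the past and uses a fresh letter and fresh noise. So the information densities of the different messages form independent i.i.d.\ sequences, whatever the messages are. Job $1$ lasts $l_1\le m$ steps. The later durations are i.i.d.\ copies of
\[
Q'=Q+(\nu T-l_1)_+\le2Q+m .
\]
When all rounds are regular, $Q'=Q$, because $\nu_0T=m/2$. Expand the exponential to second order on that event, and use Cauchy--Schwarz and the tail of $Q$ on its complement. With \eqref{eq:wald}, this gives
\[
\E e^{(Q'-m)/m}\le1-\frac\delta{2C}+O\Big(\delta^2+\frac{\ln^2n}m\Big)\le1 .
\]
The lateness of a job's start is a maximum of backward partial sums of the durations minus $m$. By the exponential maximal inequality, as in Kingman's bound~\cite{King}, it exceeds $t$ with probability at most $e^{-t/m}$.

\emph{Decoding.}
The times assigned to messages $1,\ldots,i$ depend only on $M^i$, the codebook and the outputs. The receiver can therefore compute them for any candidate of length $i$. It accepts the candidate if all its $i$ messages would be finished by the current time. The true prefix $M^i$ is accepted by the end of job $i+1$, so (a) holds with $d=m$.

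Consider a candidate that first errs at position $j+1$. Its codebook letters for messages $j+1,\ldots,i$ are independent of the outputs and of the true letters. Condition on the outputs and the true letters. The candidate's schedule is predictable, so the exponential of its accumulated information density for these messages is a martingale of mean one. Acceptance requires this martingale to reach $e^{(i-j)H}$, which has probability at most $e^{-(i-j)H}$. A union bound over at most $e^{(i-j)b}$ candidates proves (b).

Lemma~\ref{lem:link} now gives excess $O(m/n+(\ln n)/m)=O(T/n)$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{eq:law}. Without feedback, an order-optimal design signals about $n^{-1/3}$ nats per use below capacity and tolerates a decoding latency of about $n^{2/3}$ steps. Both constructions pass messages from a quantizer to a channel code. In this setting, therefore, joint source-channel coding can improve the excess error by at most a constant factor over a design that separates the two, as~\cite{GHP} does.

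\begin{rem}
Theorem~\ref{thm:upper} uses the channel only through the sub-Gaussian tails of $\imath$. It therefore also holds for every finite-alphabet memoryless channel of positive capacity, including the erasure channel of~\cite{GHP}. We have not proved the lower bound for such channels. Its proof needs the identities \eqref{eq:immse}, and the concavity they express can fail without Gaussian noise~\cite{KM}. The proof also needs a bounded signal, to make $\kappa$ positive in Lemma~\ref{lem:cov}. It does not cover a Gaussian channel with only an average power constraint.
\end{rem}

\section{Conclusion}

For Gauss--Markov plants and amplitude-limited Gaussian channels that satisfy Assumptions~\ref{as:channel} and~\ref{as:plant}, the tradeoff between latency and reliability binds every causal scheme. Without feedback it raises the estimation error by a relative amount of order $n^{-1/3}$. With feedback latency $T\ge n^{1/2+\gamma}$ the order is $\min\{T,n^{2/3}\}/n$.

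The leading constant is not determined here. Neither is the exact order for feedback latency $\sqrt n$ or less, or the lower bound for channels with discrete outputs.

\end{document}
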